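# On the Continuous Symmetries That Give Neural Networks Polynomial Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance is often expected to free neural networks from the curse of dimensionality; however, polynomial size bounds are available only for particular groups. This work asks which groups admit them. We first consider an arbitrary connected compact group $G\subset \mathbf O(d)$ and a fixed small accuracy. Up to factors polynomial in $d$, the number of ReLU parameters needed for all Lipschitz invariant functions on the unit ball is polynomially equivalent to the covering number of the orbit space at one absolute scale. We determine the logarithm of that number up to constant factors, and find that all savings come from Gram matrices and from spectra of single matrices. Then we show that, for every compact group whose orbit space has dimension $k$, accuracy $\epsilon$ is achieved with $(d\log(1/\epsilon))^C(\epsilon^{-2}+(C/\epsilon)^{k/2})$ parameters, where $C$ is absolute. Hence size polynomial in both $d$ and $1/\epsilon$ is possible exactly when $k$ is bounded. We also derive thresholds for symmetries that arise in array signal processing.

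## 1. Introduction

Many learning tasks have a continuous symmetry, such as a rotation of coordinates or a unitary mixing of signals. Zhang, Wu, and Zhang [1] studied how many parameters a network needs for such tasks. They state bounds of the form $\mathrm{poly}(d)/\epsilon$ for certain radial and translation-invariant targets, and propose that polynomial complexity holds for a broad range of invariant functions. This raises a question: **which groups make all of their Lipschitz invariant functions polynomially approximable?**

One obstruction is evident. If there are many well-separated orbits, the network must store many independent values. A second obstruction is also conceivable. Even when a few orbits approximate all the others, the network must decide which of them is close to its input. Orbit distances can be hard to compute: for $\mathbf{SO}(n)^3$ acting on tensors, they include the NP-hard tensor spectral norm [5].

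In this paper, we show that the second obstruction never costs more than a polynomial for connected groups, and we determine when the first one occurs. The contributions are as follows.

- For every connected compact group, the network size at any fixed small accuracy is governed by a single covering number. In particular, polynomial size at one absolute accuracy implies polynomial size at every fixed accuracy.
- We express the logarithm of this covering number, up to absolute constants, by an algebraic weight of the representation. This classifies the connected groups that break the curse of dimensionality.
- For every compact group, connected or not, we give a size bound that is polynomial in the ambient dimension and exponential only in the dimension of the orbit space. This characterizes the groups with complexity polynomial in both $d$ and $1/\epsilon$.

Section 2 fixes notation and reviews earlier work. Section 3 reduces approximation to the classification of orbits. Section 4 contains the two main theorems, Section 5 applies them to signal models, and Section 6 discusses their limits. The lemmas are proved in the appendix.

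## 2. Preliminaries

### 2.1 Notations and Terminologies

Throughout, $d\ge2$, $0<\epsilon\le1/4$, and $B$ is the Euclidean unit ball of $\mathbb R^d$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are also absolute unless a family of groups or an accuracy has been fixed. Data, including matrix data, carry the Euclidean norm $|\cdot|$. Linear operators carry the operator norm $\|\cdot\|$.

For $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, let $\beta=1,2,4$ be its real dimension. We write $\mathbf U(n,\mathbb F)$ for $\mathbf O(n),\mathbf U(n),\mathbf{Sp}(n)$ and $\mathbf S(n,\mathbb F)$ for $\mathbf{SO}(n),\mathbf{SU}(n),\mathbf{Sp}(n)$, respectively.

A ReLU network is a directed acyclic graph of ReLU units with an affine output. Its size is its number of weights and biases. Depth and weight magnitudes are unrestricted.

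### 2.2 Approximation and Complexity under Symmetry

Yarotsky [2] proved universal approximation theorems for invariant maps. The closest quantitative work is by Siegel et al. [3]. They obtained the rate $\epsilon^{-k/2}$, where $k$ is the dimension of the orbit space, for permutations, rigid motions, and models built on bi-Lipschitz invariants. Their rates are asymptotic in $\epsilon$, and they note that such rates may be too coarse because they ignore constants. Our question concerns the growth of those constants with $d$.

For radial functions, Safran et al. [4] showed that one hidden layer has polynomial width at fixed accuracy. They also showed that, with exponentially bounded weights, it cannot be polynomial in both $d$ and $1/\epsilon$. We therefore leave the depth free. Dym et al. [6] showed that continuous canonicalization is often impossible, so our constructions first discretize the input.

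On the geometric side, Green [7] and Gorodski et al. [8] proved dimension-free lower bounds on the diameter of sphere quotients. Dadok [9] classified the polar representations, which include the classical matrix decompositions. Our classification is a metric one and covers all representations of connected compact groups.

Several ideas are borrowed. Comparing the dimensions of a representation and its group follows Tits's argument for quivers [10], and small nets of sorted vectors appear in [11]. Gradient flows on orbits go back to Brockett [12]. The good geometry of highest weight orbits, due to Gorodski and Saturnino, is used in [8]. Simulating Boolean circuits follows [13], and taking a median over shifted grids follows [14]. No theorem of [1] is used.

## 3. Approximation to Invariant Functions

### 3.1 Invariant Functions

**Definition 1 (Complexity).** Let $G\subset\mathbf O(d)$ be compact. We denote by $W_G(\epsilon)$ the least $W$ such that every $G$-invariant $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ is within $\epsilon$, uniformly on $B$, of a ReLU network of size at most $W$.

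The orbit distance is $\rho(x,y)=\min_{g\in G}|gx-y|$. The covering number $N_G(\delta)$ is the least number of closed $\rho$-balls of radius $\delta$, centered in $B$, that cover $B$. The dimension of the orbit space, also called the cohomogeneity, is
$$k(G)=d-\max_x\dim Gx\ge1 .$$

Two examples show how a group can have few distinguishable orbits.

**Example 1: Gram matrices.** If $\mathbf{SO}(n)$ acts on $s<n$ vectors, their inner products determine the orbit. About $s^2$ coordinates remain, whatever $n$ is.

**Example 2: Spectra.** If $\mathbf{SO}(n)$ acts on symmetric matrices, the $n$ sorted eigenvalues determine the orbit. At fixed accuracy, a sorted vector is described by about $\log n$ numbers.

The next definition combines these examples.

**Definition 2 (Weight).** An orthogonal action of $H=\prod_i\mathbf S(n_i,\mathbb F_i)$, with all $n_i\ge2$, on $\mathbb R^d$ is *standard* if it is isometrically equivalent to
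$$V_0\oplus\bigoplus_i\mathbb F_i^{\,n_i\times s_i}\oplus\bigoplus_e\mathcal X_e .$$
Here $H$ fixes $V_0$, and the $i$-th factor acts on $\mathbb F_i^{\,n_i\times s_i}$ by left multiplication, with $s_i\ge0$. Each factor acts on at most one $\mathcal X_e$, and each $\mathcal X_e$ is one of the following:

- (a) the $n_i\times n_j$ matrices over $\mathbb F_i=\mathbb F_j$, with $i\ne j$ and $X\mapsto g_iXg_j^*$;
- (b) the traceless Hermitian matrices over $\mathbb F_i$, or the skew-Hermitian matrices over $\mathbb F_i\in\{\mathbb R,\mathbb H\}$, with $X\mapsto g_iXg_i^*$;
- (c) the symmetric or the skew-symmetric matrices over $\mathbb F_i=\mathbb C$, with $X\mapsto g_iXg_i^\top$.

Let $n_e$ be the smaller side of the matrices in $\mathcal X_e$. The *weight* of the action is
$$\dim V_0+\sum_i s_i\min(s_i,n_i)+\sum_e\log n_e .\tag{1}$$
We define $\omega(G)$ as the least weight of a standard action whose image lies in $G$.

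The trivial action is standard, so $\log2\le\omega(G)\le d$.

### 3.2 From Orbits to Networks

We begin with the counting obstruction.

**Lemma 1.** For every compact $G$, one has $W_G(\epsilon)\ge c\,N_G(4\epsilon)^{1/2}$.

The proof also applies to complex-valued networks with the zReLU activation of [1]. Those networks therefore do not enlarge the classes of groups characterized below.

For upper bounds, it suffices to group the inputs into approximate orbits. Fix a power of two $\gamma\in(\epsilon/(2\sqrt d),\epsilon/\sqrt d]$.

**Definition 3 (Classifier).** An *$\epsilon$-classifier* for $G$ is a Boolean circuit that reads a point of $\gamma\mathbb Z^d\cap 2B$ in binary, such that any two inputs with the same output satisfy $\rho(x,y)\le\epsilon$. Gates have fan-in at most two, and inputs count as gates.

**Lemma 2.** If $G$ has an $\epsilon$-classifier with $T$ gates and at most $M$ distinct outputs, then
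$$N_G(2\epsilon)\le M\qquad\text{and}\qquad W_G(3\epsilon)\le Cd\left(T+\sqrt M\,\log(MT/\epsilon)\right).$$

Both lemmas are proved in Appendix A. A classifier for a subgroup of $G$ is also a classifier for $G$.

## 4. Complexity

### 4.1 Connected Groups at Fixed Accuracy

**Theorem 1.** There is an absolute constant $\delta_0>0$ such that every connected compact $G\subset\mathbf O(d)$ satisfies
$$c\,\omega(G)\le\log N_G(\delta_0)\le C\,\omega(G).\tag{2}$$
Moreover, for every $\epsilon\le\delta_0/4$,
$$c\,N_G(\delta_0)^{1/2}\le W_G(\epsilon)\le(d/\epsilon)^C\,N_G(\delta_0)^{C\epsilon^{-2}\log(1/\epsilon)} .\tag{3}$$

Theorem 1 shows that Examples 1 and 2 account for all the savings that a connected group can provide. It immediately gives the following classification.

**Corollary 1.** For a family of connected compact groups $G_d\subset\mathbf O(d)$, the following are equivalent:

1. $W_{G_d}(\epsilon)$ is polynomially bounded in $d$ for every fixed $\epsilon$;
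2. $W_{G_d}(\delta_0/4)$ is polynomially bounded in $d$;
3. $N_{G_d}(\delta_0)$ is polynomially bounded in $d$;
4. $\omega(G_d)=\mathcal O(\log d)$.

The proof idea is to discard factors of $G$. Suppose that some factors act on a higher-order tensor, or on two large matrices at once. A suitable corner of the representation then has substantially more dimensions than the group acting on it. This forces so many separated orbits that we can afford to ignore those factors. What remains is standard and can be handled by linear algebra. The two steps are the following lemmas, proved in Appendices B and C.

**Lemma 3.** There is an absolute constant $\delta_0\in(0,1/4]$ such that $\omega(G)\le C\log N_G(\delta_0)$ for every connected compact $G$.

**Lemma 4.** A standard action of weight $\omega$ has an $\epsilon$-classifier with
$$T\le(d/\epsilon)^C\qquad\text{and}\qquad\log M\le C\omega\,\epsilon^{-2}\log(1/\epsilon).$$

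*Proof of Theorem 1.* Lemma 3 is the first inequality of (2). Applying Lemmas 4 and 2 to a standard action of least weight gives
$$\log N_G(\delta)\le C\,\omega(G)\,\delta^{-2}\log(1/\delta)\qquad(0<\delta\le1/4),\tag{4}$$
which implies the second.

The same two lemmas at accuracy $\epsilon/3$ give
$$W_G(\epsilon)\le(d/\epsilon)^C\exp\left(C\omega(G)\epsilon^{-2}\log(1/\epsilon)\right).$$
Lemma 3 turns this into the upper bound of (3). The lower bound follows from Lemma 1, since $4\epsilon\le\delta_0$. $\square$

### 4.2 Compact Groups at All Accuracies

We now let the accuracy vary and allow disconnected groups.

**Theorem 2.** Every compact $G\subset\mathbf O(d)$, with $k=k(G)$, satisfies
$$c_G\,\epsilon^{-k/2}\le W_G(\epsilon)\le\left(d\log\frac1\epsilon\right)^C\left(\epsilon^{-2}+\left(\frac C\epsilon\right)^{k/2}\right),$$
where $C$ is absolute and only $c_G>0$ depends on $G$.

For $k\ge4$, Theorem 2 attains the optimal power of $\epsilon$ at a cost polynomial in the ambient dimension.

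**Corollary 2.** A family of compact groups $G_d\subset\mathbf O(d)$ satisfies $W_{G_d}(\epsilon)\le(d/\epsilon)^A$ for some $A$ and all $d,\epsilon$ if and only if $\sup_d k(G_d)<\infty$.

Sufficiency follows from the upper bound. For necessity, fix $d$ and let $\epsilon\to0$, which gives $k(G_d)\le2A$.

To prove Theorem 2, we rotate every input approximately into one fixed subspace of dimension $k$. At any critical point of $g\mapsto\langle gx,y\rangle$, the vector $gx$ is normal to the orbit of $y$. Thus gradient ascent suffices, and no global maximum is needed. The next lemma, proved in Appendix D, supplies a vector $y$ for which the ascent is fast.

**Lemma 5.** Let $H\subset\mathbf{SO}(V)$ be a nontrivial connected compact group with Lie algebra $\mathfrak h$, and let $n=\dim V$. There are a unit vector $y$ with $\mathfrak hy\ne0$ and a linear map $R:V\to\mathfrak h$ such that
$$(Rx)y=Px\qquad\text{and}\qquad\|Rx\|\le5n^3|Px|$$
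for all $x\in V$, where $P$ is the orthogonal projection onto $\mathfrak hy$.

*Proof of Theorem 2.* The principal orbits form an open subset of $\mathbb R^d/G$ that is a $k$-dimensional Riemannian manifold, whose distance agrees locally with $\rho$ (see [15] for the principal orbit and slice theorems). Hence $N_G(\delta)\ge c_G\delta^{-k}$, and Lemma 1 gives the lower bound.

*A chain of subspaces.* Start with $V=\mathbb R^d$ and the identity component $H$ of $G$. If $H$ is nontrivial, apply Lemma 5 and put $V'=V\cap(\mathfrak hy)^\perp$. Let $H'$ be the restriction to $V'$ of the identity component of the stabilizer $H_y$.

By the slice theorem, a neighborhood of $Hy$ is equivariantly diffeomorphic to a neighborhood of the zero section in $H\times_{H_y}V'$. The orbit corresponding to $z\in V'$ has dimension $\dim Hy+\dim H'z$. Points with orbits of maximal dimension are dense, so $(H',V')$ has the same cohomogeneity as $(H,V)$.

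Replace $(H,V)$ by $(H',V')$ and repeat. After at most $d$ stages the group is trivial, and the remaining subspace $\Sigma$ has dimension $k$. At every stage, the orbits of $H$ lie in orbits of $G$.

*One stage of the algorithm.* Set
$$\kappa=5d^3,\quad\eta=\frac1{3\kappa^2},\quad\theta=\frac\epsilon{12d},\quad m=\left\lceil\frac{25}{\eta\theta^2}\right\rceil,\quad\tau=\frac\theta{m+1}.$$
Store the current vector $x$ in fixed-point coordinates with respect to an orthonormal basis of $V$. Compute $|Px|^2$ within $\theta^2$. If the result exceeds $2\theta^2$, replace $x$ by $\exp(-\eta Rx)x$, computed within $\tau$, and repeat. Otherwise $|Px|\le2\theta$, and we pass $x-Px$ to the next stage, again within $\tau$.

A skew-symmetric $A$ satisfies $\|e^A-I-A\|\le\|A\|^2/2$. For $|x|\le3$, it follows that
$$\langle e^{-\eta Rx}x,y\rangle=\langle x,e^{\eta Rx}y\rangle\ge\langle x,y\rangle+\eta|Px|^2-\tfrac32\eta^2\kappa^2|Px|^2=\langle x,y\rangle+\tfrac\eta2|Px|^2 .$$
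An update occurs only when $|Px|\ge\theta$, so it increases $\langle x,y\rangle$ by at least $\eta\theta^2/2-\tau\ge\eta\theta^2/4$. Since $|\langle x,y\rangle|\le3$, the stage ends after fewer than $m$ updates.

Exact updates preserve the orbit. Thus a stage moves $x$ by at most $(m+1)\tau+2\theta=3\theta$ in the distance $\rho$, and the total drift is at most $\epsilon/4$. By induction over the updates, this also justifies the bound $|x|\le3$.

*The classifier.* Round the final vector to a cubic lattice in $\Sigma$ whose spacing is a power of two between $\epsilon/(8\sqrt k)$ and $\epsilon/(4\sqrt k)$. The output is within orbit distance $\epsilon/2$ of the input, so we have an $\epsilon$-classifier. Comparing volumes gives $M\le(C/\epsilon)^k$.

The maps $P$ and $R$ and the changes of basis are hard-wired to $\mathcal O(\log(d/\epsilon))$ bits. Since $\|\eta Rx\|\le1$, the exponential needs $\mathcal O(\log(d/\epsilon))$ Taylor terms. Each of the at most $dm$ steps therefore takes $(d\log(1/\epsilon))^C$ gates, and $T\le(d\log(1/\epsilon))^C\epsilon^{-2}$. Lemma 2, applied at accuracy $\epsilon/3$, completes the proof. $\square$

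## 5. Applications

The signal models discussed in [1] involve snapshot matrices, covariance matrices, and pairs of matrices recorded by displaced sensor arrays. Table 1 lists the weights of some natural symmetries of such data.

**Table 1.** Complexity of Lipschitz invariant functions, for large $n$ and $1\le s\le n$.

| Input | Group | $\omega(G)$ | Polynomial at fixed accuracy |
|---|---|---|---|
| A vector in $\mathbb R^n$ | $\mathbf{SO}(n)$ | $\Theta(1)$ | yes |
| $n$ complex snapshots of $s$ sensors | $\mathbf U(n)$ | $\Theta(s^2)$ | iff $s=\mathcal O(\sqrt{\log n})$ |
| A Hermitian $n\times n$ matrix | $\mathbf U(n)$ | $\Theta(\log n)$ | yes |
| A Hermitian matrix and $s$ steering vectors | $\mathbf U(n)$ | $\Theta(s^2+\log n)$ | iff $s=\mathcal O(\sqrt{\log n})$ |
| Two complex $n\times n$ matrices, transformed simultaneously | $\mathbf U(n)\times\mathbf U(n)$ | $\Theta(n^2)$ | no |

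The upper bounds on $\omega$ follow from Definition 2. For the lower bounds, fact (F2) of Appendix B lets us replace $\mathbf U(n)$ by $\mathbf{SU}(n)$. Appendix B.5 then bounds the covering number from below in the first four rows, and Lemma 7 does so in the last. Inequality (4) converts these estimates into bounds on $\omega$.

Thus the invariants of one matrix have polynomial complexity at fixed accuracy, whereas those of a pair need $e^{\Theta(d)}$ parameters at fixed small accuracy. The third row also separates the two corollaries. There $k=n$, so no bound polynomial in both $n$ and $1/\epsilon$ exists.

## 6. Conclusions, Discussions, and Prospects

We have characterized polynomial complexity in two senses. For connected groups at fixed accuracy, the criterion is $\omega(G)=\mathcal O(\log d)$. For arbitrary compact groups with variable accuracy, the criterion is $k(G)=\mathcal O(1)$. Both results concern the existence of networks and say nothing about training.

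Connectedness cannot be removed from Theorem 1. Fix a small $\epsilon$ and choose $2r\ge(c/\epsilon)^{s-1}$ unit vectors in $\mathbb R^s$ that are more than $20\epsilon$ apart. Let $G$ permute the rows of $r\times s$ matrices. Pair the vectors, select one from each pair according to a binary code of relative distance $1/4$, and scale by $r^{-1/2}$. This gives $\log N_G(4\epsilon)\ge cr$.

On the other hand, rounding each row to one of $C^s\log r$ values and recording multiplicities gives $\log N_G(\delta_0)\le C^s\log^2r$. By Lemma 1, the upper bound in (3) fails for these groups when $\epsilon$ is small and $s\to\infty$.

We have not decided whether $W_G(\epsilon)\le(d\,N_G(c\epsilon)/\epsilon)^C$ holds for all compact groups. We also do not claim that the exponent $\epsilon^{-2}\log(1/\epsilon)$ in Theorem 1, or the term $\epsilon^{-2}$ in Theorem 2, is optimal.

## Appendix

## A. Full Proofs of Lemmas 1 and 2

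### A.1. Proof of Lemma 1

Take a maximal set $x_1,\dots,x_N\in B$ with pairwise orbit distances greater than $4\epsilon$. Then $N\ge N_G(4\epsilon)$. For every choice of signs, the function
$$f(x)=\sum_i\pm\max\{0,\,2\epsilon-\rho(x,x_i)\}$$
is invariant and $1$-Lipschitz. Hence networks of size $W=W_G(\epsilon)$ realize all $2^N$ sign patterns on these points.

We count patterns as in [16]. Fix the graph. Given an input and the states of all units, each preactivation is a polynomial of degree at most $W$ in the parameters. The output signs are therefore determined by the signs of at most $NC^W$ such polynomials. Warren's bound allows at most $(CNC^W)^W$ sign vectors.

There are at most $(2W)^{CW}$ graphs. Thus $N\le CW(W+\log N)$, and so $N\le CW^2$. The same count applies to zReLU units, whose states are determined by the signs of two real polynomials. $\square$

### A.2. Proof of Lemma 2

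Rounding coordinates toward zero moves a point of $B$ by at most $\epsilon$ to a grid point in $B$. Choosing one such grid point for each output that occurs gives $N_G(2\epsilon)\le M$.

We use the following case of the memorization theorem of Vardi, Yehudai, and Shamir [17]. Any assignment of labels in $\{1,\dots,Q\}$ to $M$ distinct points of $\{0,1\}^L$ is realized exactly by a ReLU network of size $\mathcal O(L+\sqrt M\log(2MLQ))$.

For each classifier output, choose an input $z$ producing it. Label that output by $f(z)-f(0)$, rounded to a multiple of $\epsilon$. There are $\mathcal O(1/\epsilon)$ labels. Boolean gates are computed exactly on $\{0,1\}$ by ReLU networks of constant size. We obtain a network of size $\mathcal O(T+\sqrt M\log(MT/\epsilon))$ that computes $f$ within $2\epsilon$ from the bits of any grid point in $2B$.

For $x\in B$ and $j=0,\dots,2d$, define the grid point $x^{(j)}$ by
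$$x^{(j)}_i=\gamma\left\lfloor\frac{x_i}\gamma+\frac j{2d+1}\right\rfloor .$$
It satisfies $|x^{(j)}-x|\le\epsilon$. Binary search with steep ramps computes the bits of $x_i^{(j)}$ using $\mathcal O(\log(d/\epsilon))$ parameters. The result is exact unless the fractional part of the argument exceeds $1-1/(4d+2)$.

For each $i$, this exception occurs for at most one $j$. Thus at least $d+1$ of the $2d+1$ copies return a value within $3\epsilon$ of $f(x)$, and so does their median. A sorting network computes the median with $\mathcal O(d^2)$ parameters. Since $T\ge cd\log(d/\epsilon)$, the size bound follows. $\square$

## B. Full Proof of Lemma 3

After passing to a finite cover, $G$ is a product of a torus and simply connected simple groups $S_i$, each acting nontrivially on $V=\mathbb R^d$. Every irreducible summand of $V_{\mathbb C}$ has the form $E=\bigotimes_iE_i$, where $E_i$ is an irreducible $S_i$-module. The torus acts on $E$ by scalars.

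Call a quantity *controlled by* a group $H$ if it is at most $C\log N_H(\delta)$ for absolute constants $C,\delta>0$. We use two elementary facts.

**(F1)** The number of irreducible summands of $V$, and hence of $V_{\mathbb C}$, is controlled by $H$.

Indeed, the norms of the components in $t$ orthogonal invariant subspaces define an invariant $1$-Lipschitz map from $B$ onto the nonnegative part of the unit ball of $\mathbb R^t$. Comparing volumes gives $N_H(1/4)\ge2^t$.

**(F2)** Let $H=H'\times K$, and let $b$ be controlled by $H$. Suppose that the operators of $K$ on $V$ have a $\delta$-net of size at most $\delta^{-Cb}$ for every $\delta\le1/2$. Then every quantity controlled by $H'$ is controlled by $H$.

Indeed, a $\delta/2$-net yields a $\delta$-net inside $K$ of no greater size. Applying its elements to the centers of a cover for $H$ gives $N_{H'}(2\delta)\le(2/\delta)^{Cb}N_H(\delta)$.

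We will apply (F2) twice, so all constants remain absolute.

### B.1. Modules of Small Dimension

The *natural* complex modules are $\mathbb C^n$ for $\mathbf{SO}(n)$, $\mathbb C^n$ and its conjugate for $\mathbf{SU}(n)$, and $\mathbb C^{2n}$ for $\mathbf{Sp}(n)$. A *quadratic* module is a nontrivial irreducible constituent of a tensor product of two natural modules.

Fix a sufficiently large absolute constant $n_0$. For $n\ge n_0$, every nontrivial irreducible module of the simply connected cover of $\mathbf S(n,\mathbb F)$ is natural, is quadratic, or has dimension at least $cn^3$.

This standard fact follows from Weyl's dimension formula (compare [18]). Assign degrees one and two to the first two fundamental weights and, in type $A$, to their duals. All other fundamental modules have dimension at least $cn^3$, and dimension increases with each coordinate of the highest weight. Any remaining weight of degree at least three dominates coordinatewise one of degree three or four. There are finitely many of these, and their dimensions are polynomials in $n$ of those degrees.

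We also need the corresponding real irreducible modules.

- A natural module corresponds to $\mathbb F^n$.
- The quadratic modules correspond to the spaces (b) and (c) of Definition 2. Each has real dimension $\beta n^2/2+\mathcal O(n)$.
- A tensor product of natural modules of two different factors corresponds to a real module of dimension $\max(\beta_i,\beta_j)n_in_j$. If the fields agree, this is the space (a), possibly after conjugating one complex factor.

Call a factor *tame* if it covers some $\mathbf S(n_i,\mathbb F_i)$ with $n_i\ge n_0$ and all its nontrivial modules in $V_{\mathbb C}$ are natural or quadratic. A tame factor acts through $\mathbf S(n_i,\mathbb F_i)$.

For a summand $E$, list in decreasing order the sizes $n_i$ of the tame factors acting nontrivially on it, listing $n_i$ twice if $E_i$ is quadratic. The length of this list is the *degree* of $E$.

### B.2. Nets and Compression

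Put $\Delta(m,\mathbb F)=m^2/2,\ m^2,\ 2m^2+m$ for $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, respectively. Then
$$\Delta(m,\mathbb F)=\tfrac12\beta m^2+\mathcal O(m)\qquad\text{and}\qquad\Delta(m,\mathbb F)\le\tfrac34\beta m^2 .\tag{5}$$
The group $\mathbf U(m,\mathbb F)$ has a $\delta$-net of size $(C/\delta)^{\Delta(m,\mathbb F)}$. To construct it, cover the operator-norm ball of radius $\pi$ in the Lie algebra and apply the exponential, which is $1$-Lipschitz. The second component of $\mathbf O(m)$ costs a factor of two.

Similarly, every element of a simple factor $S$ is $\exp\xi$ for some $\xi$ with $\|\operatorname{ad}\xi\|\le2\pi$. On an irreducible module of dimension $u$, one has $\|\xi\|\le u\|\operatorname{ad}\xi\|$, because the weights are connected by root steps and $\xi$ has trace zero. Thus $S$ has a subset of size $(C/\delta)^{\dim S}$ that is a $u\delta$-net on every irreducible module of dimension $u$.

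Now choose integers $0\le m_i\le n_i$ for the tame factors. For such a factor, let $E_i'\subset E_i$ consist of the tensors involving only the first $m_i$ coordinates of $\mathbb F_i^{n_i}$. For other factors, and for trivial $E_i$, put $E_i'=E_i$. Let $E'=\bigotimes_iE_i'$.

By Schur's lemma, the sum of the spaces $E'$ does not depend on the decomposition of $V_{\mathbb C}$. It is stable under complex conjugation, since conjugation of natural modules respects the coordinates of $\mathbb F_i^{n_i}$. It is therefore the complexification of a subspace $V'\subset V$, which we call the *compression*.

The *compressed group* is obtained by replacing each tame factor by $\mathbf U(m_i,\mathbb F_i)$. It acts on $V'_{\mathbb C}$ by the same tensor formulas.

**Lemma 6.** If the compressed group has a $\delta$-net of size $Q$ on $V'_{\mathbb C}$, then
$$N_G(\delta)\ge(5\delta)^{-\dim V'}/Q .$$

*Proof.* Embed each nontrivial tame $E_i$ in its tensor product of natural modules. In the resulting larger space, let $\Pi$ project onto the tensors involving only the retained coordinates.

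Take $x,y\in V'$ and $g\in G$. Write the upper left $m_i\times m_i$ corner of each tame $g_i$ in polar form $u_ip_i$ over $\mathbb F_i$. Then $\Pi gx=upx$, where $u$ belongs to the compressed group and $p$ is a positive semidefinite contraction. Since $(1-t)^2\le1-t^2$ on $[0,1]$,
$$|x-px|^2\le|x|^2-|px|^2=|gx-\Pi gx|^2\le|gx-y|^2 .$$
Consequently,
$$|ux-y|\le|x-px|+|\Pi gx-y|\le2|gx-y| .$$

If $x,y\in V'\cap B$ lie in one $\rho$-ball of radius $\delta$, then $y$ is within $5\delta$ of one of the $Q$ images of $x$ under the net. Taking real parts of these centers, we cover $V'\cap B$ by $QN_G(\delta)$ Euclidean balls of radius $5\delta$ in $V'$. Comparing volumes proves the lemma. $\square$

**Lemma 7.** Let $H$ be a product of tame factors for which every summand has degree at most two. If a compression satisfies
$$\dim V'\ge\tfrac65\sum_i\Delta(m_i,\mathbb F_i),$$
then $\dim V'$ is controlled by $H$.

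*Proof.* A product of $\delta/2$-nets of the factors is a $\delta$-net on $V'_{\mathbb C}$. Lemma 6 gives
$$\log N_H(\delta)\ge\dim V'\left(\log\frac1{5\delta}-\frac56\log\frac C\delta\right).$$
The bracket is at least one for a sufficiently small absolute $\delta$. $\square$

### B.3. Reduction to Degree Two

For a summand $E$ of degree at least three, let $\ell(E)$ be the third entry of its list. For other summands, let $\ell(E)=n_0$. Compress each tame factor to
$$m_i=\max_E\min(n_i,\ell(E))\ge n_0,$$
where $E$ ranges over the summands on which that factor acts nontrivially.

Let $D_E=\dim E'$ and $D=\sum_ED_E$, and let $t$ be the number of summands. Put $\Delta_i=\Delta(m_i,\mathbb F_i)$ for tame factors and $\Delta_i=\dim S_i$ for the others. Let $D_i$ be the largest $D_E$ over the summands on which $S_i$ acts nontrivially. We claim that
$$\Delta_i\le CD_i^{2/3}.\tag{6}$$

A factor that is not tame either has bounded dimension or acts through some module of dimension at least $cn_i^3$. Both cases satisfy (6). A tame factor with $m_i=n_0$ also has bounded $\Delta_i$. In the remaining case, it acts on some $E$ of degree at least three with $m_i\le\ell(E)$. The factors in the first three positions of that list are compressed to size at least $\ell(E)$. Hence $D_E\ge c\,\ell(E)^3$, which proves (6).

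At most $\log_2D_E$ simple factors act nontrivially on $E$. For each factor, take the net from B.2 with precision $\delta/(2D_i^2)$. The total error on $E'$ is at most
$$(\log_2D_E)\cdot D_E\cdot\frac\delta{2D_E^2}\le\frac\delta2 .$$
The torus acts by $t$ scalars and has a $\delta/2$-net of size $(C/\delta)^t$.

Charge each simple factor to a summand attaining $D_i$. By (6), for $\delta\le1/2$ the compressed group has a $\delta$-net whose size satisfies
$$\log Q\le C\sum_ED_E^{2/3}\log^2(2D_E)\log\frac1\delta\le\left(\frac D2+Ct\right)\log\frac1\delta .\tag{7}$$
Lemma 6 with $\delta=1/100$ now gives $\log N_G(1/100)\ge D\log2-Ct$. By (F1), $D+t$ is controlled by $G$.

Let $K$ be the product of the torus, the factors that are not tame, and the tame factors with $m_i=n_i$. These factors were not compressed, so (7) also bounds the nets of $K$ on all of $V$. Let $H_1$ be the product of the other factors. By (F2), every quantity controlled by $H_1$ is controlled by $G$.

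Any factor in the third or a later position of a list has $m_i=n_i$ and has been removed. Thus all summands have degree at most two for $H_1$.

### B.4. Reduction to a Standard Action

Form a multigraph whose vertices are the factors of $H_1$. Each real irreducible summand of degree two gives an edge, which is a loop if only one factor acts on it. The *capacity* of an edge is the least $n_i$ among its endpoints.

Call an edge $e$ *crowded* if its endpoints have different fields, or if it meets another edge $e'$ of at least the same capacity. For each crowded edge, mark an endpoint $j$ for which $n_j$ equals its capacity.

For each marked $j$, fix one crowded edge $e$ responsible for the mark. Let $\Gamma_j$ consist of $e$ alone if its fields differ, and of $e$ and $e'$ otherwise. The graph $\Gamma_j$ is connected, and all its vertices have size at least $n_j$.

Start with all $m_i=0$, and process the marked vertices in decreasing order of $n_j$. When processing $j$, set $m_i=n_j$ for every vertex of $\Gamma_j$ that still has $m_i=0$, and call these vertices new. We will find edges, not counted earlier, whose total compressed dimension is at least $6/5$ times the sum of $\Delta(m_i,\mathbb F_i)$ over the new vertices.

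*Case 1: some vertex of $\Gamma_j$ is old.* Every old vertex has $m_i\ge n_j$. Attach the new vertices one at a time along edges of $\Gamma_j$. The edge attaching a new vertex $i$ has compressed dimension at least $\beta_in_j^2$. By (5), this is at least $\frac43\Delta(n_j,\mathbb F_i)$.

*Case 2: all vertices of $\Gamma_j$ are new.* Measure dimensions in units of $n_j^2$, up to errors $\mathcal O(1/n_0)$.

- If $e$ has different fields, the ratio of its dimension to the sum of $\Delta$ is $2\max(\beta,\beta')/(\beta+\beta')\ge4/3$.
- Otherwise $e$ has dimension $w\in\{\beta/2,\beta\}$, equal to the sum of $\Delta$ over its endpoints. If $e'$ has no further endpoint, it adds dimension at least $\beta/2$, and the ratio is at least $3/2$.
- If instead $e'$ has a further endpoint, with field dimension $\beta'$, the ratio is $(w+\max(\beta,\beta'))/(w+\beta'/2)\ge4/3$.

For large $n_0$, all the exact ratios exceed $6/5$.

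Each edge counted in a step has a new endpoint, whereas edges counted earlier have only old endpoints. No edge is counted twice, so the final compression satisfies the hypothesis of Lemma 7.

Every marked vertex ends with $m_j=n_j$, because the sizes were processed in decreasing order. Hence the sum of $\Delta(n_j,\mathbb F_j)$ over the marked vertices is controlled by $H_1$. Let $H_2$ be the product of the unmarked factors. By the nets of B.2 and (F2), every quantity controlled by $H_2$ is controlled by $H_1$, and therefore by $G$.

For $H_2$, an edge that has lost an endpoint splits into natural or trivial modules. The surviving edges are not crowded. Their endpoints have equal fields, and no two of them meet, since one of any two adjacent edges is crowded. Thus $H_2$ acts in a standard way.

### B.5. Bounding the Weight

It remains to show that, for a standard action of $H$ with all $n_i\ge n_0$, each term in (1) is controlled by $H$.

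For $\dim V_0$, this is (F1).

For the second term, compress to $m_i=\min(s_i,n_i)$. By (5),
$$\dim V'\ge\sum_i\beta_im_is_i\ge\tfrac43\sum_i\Delta(m_i,\mathbb F_i),$$
so Lemma 7 applies.

For the third term, each $\mathcal X_e$ contains $\lfloor n_e/2\rfloor$ unit matrices supported on disjoint $2\times2$ diagonal blocks, each with two singular values $2^{-1/2}$. Depending on the type, use normalized copies of
$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Let $L_e=\lfloor\log_4\lfloor n_e/2\rfloor\rfloor$ and $L=\sum_eL_e$; we may assume $L>0$. Form disjoint groups of these matrices of sizes $4^l$, for $0\le l<L_e$, and let $Z_{e,l}$ be the normalized sum of the $l$-th group. For $a\in[1,2]^L$, put
$$x(a)=\frac1{2\sqrt L}\sum_{e,l}a_{e,l}Z_{e,l}\in B .$$

Since $a_{e,l}2^{-l}\ge a_{e,l+1}2^{-l-1}$, the singular values occur in the same order for every $a$. Sorted singular values are invariant and $1$-Lipschitz by Mirsky's inequality [19]; for quaternionic matrices, apply it to their complex representations. Hence
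$$\rho(x(a),x(a'))\ge\frac{|a-a'|}{2\sqrt L}.$$
The cube $[1,2]^L$ is therefore covered by $N_H(\delta)$ Euclidean balls of radius $4\delta\sqrt L$. Each has volume at most $(C\delta)^L$, so $L$ is controlled by $H$. Finally, $\sum_e\log n_e\le CL$.

Applying these three bounds to $H_2$ shows that $\omega(G)$ is controlled by $G$. This proves Lemma 3. $\square$

## C. Full Proof of Lemma 4

Put $q=\lceil(100/\epsilon)^2\rceil$. We first describe the algorithm in exact arithmetic.

### C.1. Approximation of Sorted Vectors

For every $r$, there is a subspace of $\mathbb R^r$ of dimension $\mathcal O(q\log(2r))$ that is within $\sqrt{2/q}\,|a|$ of every nonincreasing vector $a$.

To see this, partition $\{1,\dots,r\}$ into intervals $I=[u,v]$, each of which is a singleton or satisfies $|I|\le\min(u,r+1-v)/q$. Subdividing dyadic ranges from both ends gives such a partition with $\mathcal O(q\log(2r))$ intervals. Take the subspace of vectors that are constant on each interval.

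If $a$ is nonnegative, replace it on each interval by its minimum there. With $a_{r+1}=0$, the squared error is at most
$$\sum_I|I|(a_u-a_v)^2\le\frac1q\sum_Iu\,(a_u^2-a_v^2)\le\frac1q\sum_{l=1}^rl\,(a_l^2-a_{l+1}^2)=\frac{|a|^2}q .$$
In general, apply this to the positive part and, in reverse order, to the negative part. The orthogonal projection onto the subspace does at least as well.

### C.2. Reduction of the Input

Leave the component in $V_0$ unchanged. Givens rotations in $\mathbf S(2,\mathbb F_i)$ annihilate all but the first $\min(s_i,n_i)$ rows of the component $Y_i\in\mathbb F_i^{\,n_i\times s_i}$. Apply these rotations to the whole input. The components in $V_0$ and the $Y_i$ now lie in a fixed space of dimension $\mathcal O(\omega)$.

Different spaces $\mathcal X_e$ involve different factors, so we may treat them separately. Let $X$ be the component in $\mathcal X_e$, and put
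$$\sigma=1+\sum_i\min(s_i,n_i),$$
where the sum is over its one or two factors. Split its row and column indices into consecutive blocks of size $\sigma$, the last of which may be shorter. The associated $Y_i$ are supported in the first block.

*Tridiagonalization.* For $j=1,2,\dots$, rotate the row indices in the blocks after $j$ so that block column $j$ vanishes below block $j+1$. In type (a), do the same with rows and columns interchanged. In types (b) and (c), the symmetry of $X$ does this automatically. These rotations preserve the $Y_i$ and all earlier zeros, so $X$ becomes block tridiagonal.

If $n_e\le2q\sigma$, the result lies in a fixed space of dimension $\mathcal O(q\sigma^2)$, and we stop.

*Splitting.* Otherwise, for some $j\le q$, the blocks $(j,j+1)$ and $(j+1,j)$ have total squared norm at most $|X|^2/q$. Delete them. We obtain $X_1\oplus X_2$, where $X_1$ lies in a fixed space of dimension $\mathcal O(q\sigma^2)$ and $X_2$ has at least $q$ rows and columns. Rotations of the indices of $X_2$ affect neither $X_1$ nor the $Y_i$.

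*Normal form.* We use the singular value decomposition in type (a), the spectral theorem in type (b), and the Takagi or Youla decomposition in type (c) [19, 20]. The full groups $\mathbf U(\cdot,\mathbb F)$ carry $X_2$ to
$$A=\sum_la_lZ_l ,$$
where the $Z_l$ are fixed orthonormal matrices and $a$ is real and nonincreasing. The vector $a$ is read from the eigenvalues of $X_2$ in the Hermitian case and from its singular values otherwise.

Over $\mathbb R$ or $\mathbb C$, the transformations used may fail to have determinant one. Correct each determinant by multiplying one coordinate by a unit scalar. Since $A$ has at least $q$ rows and columns, we can choose the affected row and column to have norm at most $|X|/\sqrt q$. This changes $A$ by at most $4|X|/\sqrt q$, so $A$ is within that distance of the orbit of $X_2$ under the special groups. The algorithm needs only $a$, and does not compute these transformations.

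Finally, replace $a$ by its projection from C.1. We measure distances in the ambient matrix space, so the output need not satisfy a trace constraint.

### C.3. Error and Size

The error for $\mathcal X_e$ is at most $(1+4+\sqrt2)|X|/\sqrt q$. Errors for different $e$ add in squares. For $|x|\le2$, the resulting point is therefore within $14/\sqrt q\le\epsilon/7$ of the orbit of $x$.

There are $\mathcal O(\omega)$ spaces $\mathcal X_e$, each with at most $q$ possible splitting positions. The sum of their values of $\sigma^2$ is $\mathcal O(\omega)$. Thus the result lies in one of $q^{\mathcal O(\omega)}$ fixed subspaces, each of dimension at most some $p=\mathcal O(q\omega)$.

Output the splitting positions and the orthonormal coordinates in the corresponding subspace, rounded to a lattice of spacing between $\epsilon/(8\sqrt p)$ and $\epsilon/(4\sqrt p)$. Comparing volumes gives
$$M\le q^{\mathcal O(\omega)}(C/\epsilon)^p\le\exp\left(C\omega\epsilon^{-2}\log(1/\epsilon)\right).$$

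It remains to implement the procedure with finite precision. The initial change of basis is hard-wired. There are polynomially many rotations, each computed from the currently stored entries. An entry below a working tolerance is set to zero instead of being used as a divisor. Each step is then close to an exact group element applied to the stored vector, so errors in orbit distance only add.

Eigenvalues of rational Hermitian matrices can be approximated in polynomial time by isolating the roots of the characteristic polynomial. This covers singular values through $X^*X$, and quaternionic matrices through their complex representations. A circuit with $(d/\epsilon)^C$ gates therefore keeps the total numerical error, including the approximate choice of splitting positions, below $\epsilon/10$.

The point described by the output is within $\epsilon/7+\epsilon/4+\epsilon/10<\epsilon/2$ of the orbit of the input. Two inputs with the same output thus have orbit distance at most $\epsilon$. $\square$

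## D. Full Proof of Lemma 5

It suffices to find a unit vector $y$ with $\mathfrak hy\ne0$ such that every unit $u\in\mathfrak hy$ equals $\xi y$ for some $\xi\in\mathfrak h$ with $\|\xi\|\le5n^2$. We then define $R$ on an orthonormal basis of $\mathfrak hy$, and set it to zero on the orthogonal complement.

If $H$ is abelian, $V$ is an orthogonal sum of a fixed space and invariant planes. Take $\xi_0\in\mathfrak h$ of norm one, and a unit vector $y$ in a plane on which that norm is attained. Then $\mathfrak hy=\mathbb R\xi_0y$ and $|\xi_0y|=1$, as required.

Otherwise, choose a real irreducible summand $V_1$ on which $[\mathfrak h,\mathfrak h]$ acts nontrivially. Its complexification contains an irreducible module $U$ with either $\bar U=U$ or $\bar U\perp U$. Indeed, if the complexification is reducible, $V_1$ has an invariant orthogonal complex structure, and we take its $i$-eigenspace.

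Let $v\in U$ be a unit highest weight vector, of weight $\lambda\ne0$. Its conjugate has weight $-\lambda$, so
$$y=(v+\bar v)/\sqrt2$$
is a real unit vector with $\mathfrak hy\ne0$.

Choose a Chevalley basis [21] adapted to the compact form, with root triples $e_\alpha,f_\alpha,h_\alpha$ for $\alpha>0$. As operators on $V_{\mathbb C}$, they satisfy $e_\alpha^*=f_\alpha=-\bar e_\alpha$. Their norms are at most $n$, by the representation theory of $\mathfrak{sl}_2$.

Since $e_\alpha v=0=f_\alpha\bar v$, the space $\mathfrak h_{\mathbb C}y$ is spanned by
$$f_\alpha v,\qquad e_\alpha\bar v\qquad(\alpha>0),\qquad v-\bar v .\tag{8}$$
Each of these is $\xi y$ for some $\xi\in\mathfrak h_{\mathbb C}$ with $\|\xi\|\le\sqrt2\,n$. For the last vector, use $\xi=\sqrt2\,h_\alpha/\lambda(h_\alpha)$ with $\lambda(h_\alpha)\ge1$.

Discard the zero vectors in (8) and consider the Gram matrix of the rest. The vectors $f_\alpha v$ have distinct weights and are mutually orthogonal, as are the vectors $e_\alpha\bar v$. Their squared norms are the integers $\lambda(h_\alpha)\le n$.

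The mixed product
$$\langle f_\alpha v,e_{\alpha'}\bar v\rangle=\langle f_{\alpha'}f_\alpha v,\bar v\rangle$$
vanishes unless $\bar U=U$ and $\alpha+\alpha'=2\lambda$. In that case, $f_{\alpha'}f_\alpha v$ lies in the one-dimensional lowest weight space $\mathbb C\bar v$. The squared modulus of the product is then
$$|f_{\alpha'}f_\alpha v|^2=\langle e_\alpha e_{\alpha'}f_{\alpha'}f_\alpha v,v\rangle .$$
This is an integer, because moving the raising operators to the right uses only integer structure constants and integer values of weights on coroots.

The vector $v-\bar v$ has squared norm two. It is orthogonal to all the others unless $\bar U=U$ and $2\lambda$ is a root $\alpha$. In that case, $f_\alpha v$ and $e_\alpha\bar v$ are nonzero multiples of $\bar v$ and $v$, so we may discard $v-\bar v$.

The Gram matrix now has size at most $3n$. It is block diagonal, with blocks of size one or two. Each block has integer determinant and integer trace at most $2n$. Hence every nonzero eigenvalue is at least $1/(2n)$.

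It follows that a unit vector $u\in\mathfrak hy$ is a combination of the retained vectors whose coefficients have Euclidean norm at most $\sqrt{2n}$. Their absolute values sum to at most $\sqrt6\,n$. Thus $u=\xi y$ for some $\xi\in\mathfrak h_{\mathbb C}$ with $\|\xi\|\le\sqrt{12}\,n^2$. Taking the real part of $\xi$ completes the proof. $\square$
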